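# A short proof of the Jaakkola–Jordan likelihood bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the Jaakkola–Jordan upper bounds on likelihoods in two-level sigmoid and noisy-OR networks. Both bounds follow by substitution from one inequality, which locates the maximum of the likelihood of a biased coin. Neither conjugate duality nor series expansion is needed for them. We also prove the accompanying lower bounds for arbitrary acyclic networks of either type, where we keep the original method and complete its details.

## 1 INTRODUCTION

A belief network specifies a joint distribution as a product of local conditional probabilities (Pearl, 1988). The likelihood of an observation is the sum of this product over the unobserved variables, and computing it is NP-hard in general (Cooper, 1990). For densely connected networks one therefore looks for bounds that are cheap to evaluate.

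Jaakkola and Jordan (1996), henceforth JJ, found closed form upper bounds for two-level networks with sigmoid (Neal, 1992) or noisy-OR conditionals. They also carried the mean field lower bound of Saul et al. (1996) from sigmoid to noisy-OR networks. Kearns and Saul (1998) later obtained different bounds by large deviation methods.

The idea of JJ's upper bounds is to replace each conditional probability by the exponential of a linear function, after which the sum factorizes. The work lies in justifying the replacement. JJ do this separately for the two models, in the noisy-OR case by expanding a geometric series and applying Jensen's inequality to an auxiliary geometric distribution. The shortest derivation known to us uses conjugate duality (Jaakkola & Jordan, 1999; Jordan et al., 1999), and later work follows it (e.g., Yan et al., 2019). One checks that each log conditional is concave and then calculates its conjugate function.

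We keep the factorization and shorten its justification. If the conditional probability $p$ is taken as the variable, in place of the weighted input, the quantity to be bounded is $p^\alpha(1-p)^\beta$ in both models. The inequality of arithmetic and geometric means for two numbers then gives both upper bounds, with JJ's constants and for every value of their variational parameters.

Our claim of simplification concerns these upper bounds. The lower bounds are included so that all of JJ's bounds are proved in one place. For them we follow the earlier arguments, supply a proof of a quadratic inequality that JJ only outline, and correct their choice of its parameter.

Section 2 treats sigmoid networks and section 3 treats noisy-OR networks. Section 4 compares the proofs. The appendices prove the scalar inequalities and identities used in the text.

## 2 SIGMOID BELIEF NETWORKS

Let $S_1,\ldots,S_n\in\{0,1\}$ be the variables of a directed acyclic graph, with joint distribution $P(S)=\prod_i P(S_i|\mathrm{pa}[i])$. The input to node $i$ is

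$$x_i=\sum_j\theta_{ij}S_j ,$$

where the weights are finite and vanish unless $j$ is a parent of $i$. A bias is the weight of a constant parent $S_0=1$. In a sigmoid network

$$P(S_i|\mathrm{pa}[i])=g\big((2S_i-1)x_i\big),\qquad g(y)=\frac1{1+e^{-y}} .$$

We write $P_L$ for the probability of given values of the variables in a set $L$. Throughout, $0^0=1$, $\log0=-\infty$ and $0\cdot\infty=0$. The closed forms below all come from the fact that independent binary variables with means $m_j$ satisfy

$$E\,e^{\sum_jt_jS_j}=\prod_j\big(1-m_j+m_je^{t_j}\big). \tag{1}$$

### 2.1 UPPER BOUND FOR TWO-LEVEL SIGMOID NETWORKS

Suppose that every edge runs from a layer $L_2$, which includes $S_0$ if there are biases, to a layer $L_1$. The variables in $L_2$ are independent, with arbitrary prior means $\pi_j$. We may assume that the observed set is $L_1$. Indeed, an unobserved node of $L_1$ sums out, and an observed node of $L_2$ contributes its prior probability as a factor, after which its $\pi_j$ is set to the observed value. Thus

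$$P_{L_1}=E\prod_{i\in L_1}p_i,\qquad p_i=P(S_i|\mathrm{pa}[i]), \tag{2}$$

where the expectation is over the prior on $L_2$.

Our tool is the *coin inequality* (see appendix A). For $p\in[0,1]$ and $\alpha,\beta\ge0$, not both zero,

$$p^\alpha(1-p)^\beta\le C(\alpha,\beta):=\frac{\alpha^\alpha\beta^\beta}{(\alpha+\beta)^{\alpha+\beta}}, \tag{3}$$

with equality at $p=\alpha/(\alpha+\beta)$.

For a sigmoid node $e^{-(2S_i-1)x_i}=(1-p_i)/p_i$. Hence, for any $\xi_i\in[0,1]$,

$$p_i\,e^{-\xi_i(2S_i-1)x_i}=p_i^{1-\xi_i}(1-p_i)^{\xi_i}\le C(1-\xi_i,\xi_i)=e^{-H(\xi_i)}, \tag{4}$$

where $H(\xi)=-\xi\log\xi-(1-\xi)\log(1-\xi)$. Bounding each $p_i$ in (2) by (4) and using (1) gives

$$\boxed{\,P_{L_1}\le e^{-\sum_{i\in L_1}H(\xi_i)}\prod_{j\in L_2}\Big(1-\pi_j+\pi_je^{\sum_{i\in L_1}\xi_i(2S_i-1)\theta_{ij}}\Big).\,} \tag{5}$$

Minimizing over $\xi$ yields JJ's eq. (12), and the proof is complete.

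The further properties listed by JJ can be read off.

(i) At $\xi=0$ the bound is one, so its minimum is at most one.

(ii) Equality holds in (4) at $\xi_i=1-p_i$. The optimized bound is therefore exact when the inputs $x_i$ are constant. Both sides of (5) are continuous in $\theta$ for fixed $\xi$, so the optimized gap tends to zero as $\theta$ approaches any such network, in particular as $\theta\to0$.

(iii) For all weights the bound is at least $2^{-|L_1|}\prod_j(1-\pi_j)$, since $H\le\log2$.

For optimization JJ use a second form, their eq. (14). Let $z_j$ be the $j$th factor in the product in (5). Since $\log(\lambda z)\le\lambda z-1$ for $\lambda>0$,

$$\log P_{L_1}\le-\sum_{i\in L_1}H(\xi_i)+\sum_{j\in L_2}(\lambda_jz_j-\log\lambda_j-1), \tag{6}$$

and $\lambda_j=1/z_j$ recovers (5). The right side is convex in $\lambda$ for fixed $\xi$. It is also convex in $\xi$ for fixed $\lambda$: each $z_j$ is convex, and by (3), $\log C(\alpha,\beta)$ is the supremum over $0<p<1$ of the linear functions $\alpha\log p+\beta\log(1-p)$.

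### 2.2 LOWER BOUND FOR GENERAL SIGMOID NETWORKS

Now let the acyclic graph and the observed set $L$ be arbitrary. We recall the argument of Saul et al. (1996). It uses the inequality of the means (see appendix A),

$$E\log W\le\log EW, \tag{7}$$

for a random variable $W\ge0$ with finitely many values.

Let $Q$ make the $S_i$ independent with means $\mu_i$. For $i\in L$ we take $\mu_i$ to be the observed value, and $\mu_0=1$. The remaining $\mu_i\in[0,1]$ are free. The ratio $W=P(S)/Q(S)$, defined on the support of $Q$, has $E_QW\le P_L$. So (7) gives

$$\log P_L\ge\sum_iE_Q\log P(S_i|\mathrm{pa}[i])+H_Q,\qquad H_Q=\sum_iH(\mu_i). \tag{8}$$

This holds for any conditional probabilities. Under $Q$ the variables $S_i$ and $x_i$ are independent, and by (1)

$$\bar x_i:=E_Qx_i=\sum_j\theta_{ij}\mu_j,\qquad M_i(t):=E_Qe^{tx_i}=\prod_j\big(1-\mu_j+\mu_je^{t\theta_{ij}}\big).$$

For a sigmoid node and any real $\eta_i$,

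$$P(S_i|\mathrm{pa}[i])=\frac{e^{(S_i-\eta_i)x_i}}{e^{-\eta_ix_i}+e^{(1-\eta_i)x_i}} .$$

Substituting in (8) and applying (7) to the denominator gives the bound of Saul et al.:

$$\log P_L\ge\sum_i\Big\{(\mu_i-\eta_i)\bar x_i-\log\big[M_i(-\eta_i)+M_i(1-\eta_i)\big]\Big\}+H_Q. \tag{9}$$

## 3 NOISY-OR NETWORKS

In a noisy-OR network the weights are finite and nonnegative, and

$$P(S_i=0|\mathrm{pa}[i])=e^{-x_i},\qquad P(S_i=1|\mathrm{pa}[i])=1-e^{-x_i}.$$

The bias $\theta_{i0}$, called the leak, may be zero.

### 3.1 UPPER BOUND FOR TWO-LEVEL NOISY-OR NETWORKS

We return to the setting of (2). If $S_i=0$, then $p_i=e^{-x_i}$ is already an exponential. If $S_i=1$, then $e^{-x_i}=1-p_i$, and the coin inequality gives, for any $\xi_i\ge0$,

$$p_i\,e^{-\xi_ix_i}=p_i(1-p_i)^{\xi_i}\le C(1,\xi_i)=e^{-F(\xi_i)}, \tag{10}$$

where $F(\xi)=(1+\xi)\log(1+\xi)-\xi\log\xi$. By (2) and (1),

$$\boxed{\,P_{L_1}\le e^{-\sum_{i\in L_1}S_iF(\xi_i)}\prod_{j\in L_2}\Big(1-\pi_j+\pi_je^{\sum_{i\in L_1}(S_i\xi_i+S_i-1)\theta_{ij}}\Big).\,} \tag{11}$$

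Taking the infimum over $\xi$ yields JJ's eq. (31), and the proof is complete.

Again the further properties follow directly.

(i) At $\xi=0$ no exponent in (11) is positive, so the optimized bound is at most one.

(ii) If all observed values are zero, (10) is never used and (11) is an equality.

(iii) If $x_i>0$, equality holds in (10) at $\xi_i=(1-p_i)/p_i$. If $x_i=0$, it is approached as $\xi_i\to\infty$, because $C(1,\xi)\le1/(1+\xi)$. The infimum is thus exact for constant inputs. By continuity at fixed $\xi$, the optimized gap tends to zero as $\theta$ approaches any such network.

With $z_j$ now denoting the $j$th factor in the product in (11), the argument for (6) gives, for all $\lambda_j>0$,

$$\log P_{L_1}\le-\sum_{i\in L_1}S_iF(\xi_i)+\sum_{j\in L_2}(\lambda_jz_j-\log\lambda_j-1). \tag{12}$$

This has the same convexity properties as (6) and loses nothing at $\lambda_j=1/z_j$. JJ's eq. (32) has a plus sign before the first sum. That weaker inequality follows too, since $F\ge0$.

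### 3.2 LOWER BOUND FOR GENERAL NOISY-OR NETWORKS

Let the graph, $L$ and $Q$ be as in section 2.2. Following JJ, we use the expansion (see appendix B)

$$\log(1-u)=-\sum_{k\ge0}\log\big(1+u^{2^k}\big),\qquad 0\le u\le1. \tag{13}$$

Put $Y_{ik}=e^{-2^kx_i}\in[0,1]$ and $X_i^{(k)}=M_i(-2^k)$. Then $E_QY_{ik}=X_i^{(k)}$ and $E_QY_{ik}^2=X_i^{(k+1)}$. By (13) with $u=e^{-x_i}$ and the independence of $S_i$ and $x_i$, inequality (8) reads

$$\log P_L\ge B-\sum_{i,k}\mu_i\,E_Q\log(1+Y_{ik}),\qquad B=H_Q-\sum_i(1-\mu_i)\bar x_i. \tag{14}$$

The terms of the series are nonnegative, which justifies exchanging sum and expectation even if the series diverges. Applying (7) to $1+Y_{ik}$ gives JJ's eq. (37):

$$\boxed{\,\log P_L\ge B-\sum_{i,k}\mu_i\log\big(1+X_i^{(k)}\big).\,} \tag{15}$$

For the refined bound we use the following inequality for $y,v\in[0,1]$ (see appendix C):

$$-\log(1+y)\ge q_v(y):=a(y-v)^2+b(y-v)+c, \tag{16}$$

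where

$$c=-\log(1+v),\qquad b=-\frac1{1+v},\qquad a=-\frac{(1-v)b+c+\log2}{(1-v)^2},$$

and $a=1/8$ at $v=1$. Choose any $v_{ik}\in[0,1]$, with corresponding coefficients $a_{ik},b_{ik},c_{ik}$. Applying (16) to each term of (14) gives JJ's eq. (44):

$$\log P_L\ge B+\sum_{i,k}\mu_i\Big\{a_{ik}\big[X_i^{(k+1)}-2v_{ik}X_i^{(k)}+v_{ik}^2\big]+b_{ik}\big[X_i^{(k)}-v_{ik}\big]+c_{ik}\Big\}. \tag{17}$$

By (16) every summand is nonpositive, so the series has a value in $[-\infty,0]$. Both (15) and (17) require the full sum over $k$. Appendix B shows how to truncate it safely when the leaks are positive.

## 4 DISCUSSION AND FUTURE WORK

The proof of the two upper bounds consists of the coin inequality, the substitutions (4) and (10), and independence. For the sigmoid alone, this is the two-point Jensen argument of JJ's appendix A in different coordinates. The gain from these coordinates is that the same inequality also covers noisy-OR, so JJ's second derivation, with its geometric series and auxiliary distribution, disappears. Compared with the duality proof, there is no concavity to verify and no conjugate to calculate for either model. The functions $H$ and $F$ are two restrictions of $-\log C$.

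The remaining inequality is itself the smallest case of the result. Take one sigmoid node, observed to be one, whose only weight is a bias $\theta$ with $g(\theta)=p$. Then (5) states that $p^{1-\xi}(1-p)^\xi\le C(1-\xi,\xi)$, and (3) follows by taking powers and limits. Every proof of (5) therefore establishes (3).

The substitution applies more widely. Suppose that a conditional probability $p$ and a linear input $y$ satisfy $e^{-y}=(1-p)/p^\kappa$ for some $\kappa\ge0$. Then (3) gives

$$p\le C(1-\kappa\xi,\xi)\,e^{\xi y}\qquad(\xi\ge0,\ \kappa\xi\le1).$$

Noisy-OR is the case $\kappa=0$ and the sigmoid is $\kappa=1$. This family occurs in statistical physics as an interpolation between Bose and Fermi statistics (Wu, 1994).

Like those of JJ, our upper bounds are limited to two levels, because (1) requires independent parents. Inequalities (4) and (10) hold at any depth. An extension to deeper networks would need a tractable substitute for (1).

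## A COIN INEQUALITY

Both (7) and (3) are classical. Inequality (7) is trivial if $W=0$ with positive probability. Otherwise, put $y=W/EW$ in $\log y\le y-1$ and take expectations.

Inequality (3) is trivial if $\alpha\beta=0$, since then $C=1$. Otherwise let $r=\alpha/(\alpha+\beta)$. The two-valued case of (7) gives

$$\Big(\frac pr\Big)^{r}\Big(\frac{1-p}{1-r}\Big)^{1-r}\le r\cdot\frac pr+(1-r)\cdot\frac{1-p}{1-r}=1 .$$

Raising this to the power $\alpha+\beta$ gives $p^\alpha(1-p)^\beta\le r^\alpha(1-r)^\beta=C(\alpha,\beta)$.

## B NOISY-OR EXPANSION

The product $(1-u)\prod_{k<N}(1+u^{2^k})$ telescopes to $1-u^{2^N}$. For $u<1$, letting $N\to\infty$ proves (13), an identity that goes back to Euler. For $u=1$ both sides of (13) are $-\infty$.

Dropping the terms $k\ge N$ from (15) raises its right side and can make the inequality false. For example, (15) is an equality for a single node with a positive leak that is observed to be one, so every truncation exceeds $\log P_L$.

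A positive leak permits a repair. If $\theta_{i0}>0$, then $Y_{ik}\le e^{-2^k\theta_{i0}}$, and (13) gives

$$-\sum_{k\ge N}E_Q\log(1+Y_{ik})\ge\log\big(1-e^{-2^N\theta_{i0}}\big).$$

By (14), both (15) and (17) remain valid when the terms $k\ge N$ of node $i$ are replaced by the single term $\mu_i\log(1-e^{-2^N\theta_{i0}})$.

## C QUADRATIC BOUND

We use the monotonicity of a Taylor remainder. This device is familiar from proofs of Bennett's (1962) inequality, and Liao and Berg (2017) state it in general form. For $t>-1$,

$$t-\log(1+t)=\int_0^t\frac{w\,dw}{1+w}=t^2R(t),\qquad R(t)=\int_0^1\frac{s\,ds}{1+st},$$

and $R$ is positive and strictly decreasing. Put $t=(y-v)/(1+v)$ and $T=(1-v)/(1+v)$, so that $-1<t\le T$. Then

$$-\log(1+y)=c-t+t^2R(t)\ \ge\ c-t+t^2R(T). \tag{18}$$

Here $-t=b(y-v)$. Also $T=-(1-v)b$ and $\log(1+T)=c+\log2$, so $R(T)/(1+v)^2=a$ for $v<1$. The same holds at $v=1$, since $R(0)=1/2$. Thus (18) is (16), with equality exactly at $y=v$ and $y=1$.

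Since $a>0$, the choice $v_{ik}=X_i^{(k)}$ makes (17) at least as tight as (15). JJ describe this choice as optimal, but it can be improved whenever $Y=Y_{ik}$ is nonconstant. In that case the unique maximizer of $E\,q_v(Y)$ is

$$v^*=\frac{E[Y(1-Y)]}{E[1-Y]}=\frac{X_i^{(k)}-X_i^{(k+1)}}{1-X_i^{(k)}} .$$

The proof is the classical moment matching of Gauss–Radau quadrature. As $Y$ is nonconstant, $0\le v^*<EY<1$. Let $Z$ take the two values $v^*$ and $1$, with $EZ=EY$. Both values have positive probability. The polynomial $(1-y)(y-v^*)$ has mean zero under both $Y$ and $Z$, so $EZ^2=EY^2$. Hence

$$E\,q_v(Y)=E\,q_v(Z)\le-E\log(1+Z),$$

and by the equality case of (18), equality holds exactly when $v=v^*$.
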